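# Robust Linear Regression for Every Erasure-Stable Design: A Typical-Angle Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for linear regression with outliers usually require the column space of the design to make a large angle with every small coordinate subspace. This is hard to check and fails for many structured designs. We prove that, when the outliers fall at random positions, it suffices that the angle with a *random* coordinate subspace of proportional dimension be bounded away from zero. Even an estimator that is told the positions needs this condition in order to be stable. Under it alone, a linear program corrects a constant fraction of outliers with arbitrary values. No incoherence, bound on the aspect ratio or randomness of the design is assumed, and no logarithm of the dimension is lost. The trade-off between the angle and the outlier fraction is sharp for this decoder, up to a logarithm of the angle. As applications, we treat incoherent deterministic designs, and we show that for any covariate distribution $O(N)$ samples correct any fraction of outliers below one half, where $N$ is the sample size needed to estimate the covariance within a constant factor.

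## 1 Introduction

A corrupted observation is harder to handle than a missing one, because its position is unknown. If the set $S$ of corrupted responses were revealed, one would delete it and apply least squares. The accuracy of this oracle is governed by the smallest principal angle $\omega_S$ between the column space of the design and the coordinates in $S$. It is natural to ask whether every design that is good for the oracle is also good for an efficient method that must find $S$ itself.

Papageorgiou, Bouboulis and Theodoridis [1] used this angle to analyze GARD, which repeatedly fits by least squares and discards the observation with the largest residual. Their guarantee involves the worst angle over all supports and applies only above $45^\circ$. They point out that it cannot be verified in practice. Their experiments, however, draw the support at random, and both GARD and the $\ell_1$ methods then tolerate a sizeable fraction of outliers.

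Existing theory explains such behavior in two ways. One is to draw the design from a particular random ensemble and control all supports. The other is to fix the design and draw the support. The second approach covers structured designs, but it assumes incoherence, small leverages or a large angle, and it usually loses a logarithm in the number of outliers or observations.

Here we show that the oracle's condition is already sufficient. Suppose that deleting each row with probability $p$ usually leaves an angle of at least $\omega$. Then least absolute deviations (LAD) regression corrects a random fraction $\alpha$ of arbitrary outliers whenever

$$
1-2\alpha\;\ge\;C\,\frac{1-p}{\sin\omega}\sqrt{\frac{\ln\big(e/(p\sin\omega)\big)}{\ln(1/\alpha)}}. \tag{1}
$$

The dimensions do not appear in (1). For every $p>0$ and $\omega>0$, it holds with some $\alpha>0$.

The difficulty is that a dual certificate for LAD must be repaired wherever it is too large. Those positions depend on the data, so a hypothesis about independent deletions does not apply to them. We cover all dangerous deletion patterns by a small family of sets. We then show that the repaired certificate is a Lipschitz function of a Gaussian vector as long as it stays clear of this family. Concentration and a continuity argument show that it does stay clear.

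Section 2 reviews earlier work, and Section 3 defines the condition and the decoder. The main results appear in Section 4 and their applications in Section 5. Section 6 concludes. The longer proofs are in the appendices.

**Notations:** We write $[n]=\{1,\dots,n\}$. The vector $c_S$ agrees with $c$ on $S$ and vanishes elsewhere, and $A_S$ consists of the *rows* of $A$ indexed by $S$. A *$p$-random set* contains each index independently with probability $p$. The letter $g$ denotes a standard Gaussian vector, and $C,C_0,C_1,c_0$ denote positive absolute constants. We use Gaussian concentration in the following form: if $f$ is $L$-Lipschitz, then $\mathbb E e^{a(f(g)-\mathbb Ef(g))}\le e^{a^2L^2/2}$ for all real $a$, and $\operatorname{Var}f(g)\le L^2$.

## 2 Preliminaries and related work

We observe

$$
y=X\theta_0+u+\eta, \tag{2}
$$

where $X\in\mathbb R^{n\times m}$ has rank $m$, $\eta$ is inlier noise, and the outlier vector $u$ is supported on $S$. Each index belongs to $S$ independently with probability at most $\alpha$, where $0<\alpha<1/2$. The vectors $\theta_0,u,\eta$ may be chosen after $S$ is seen.

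Let $\mathcal C$ be the column space of $X$, and let the columns of $Q$ be an orthonormal basis of $\mathcal C$. The smallest principal angle with a set $W\subseteq[n]$ satisfies

$$
\sin\omega_W=\min_{0\ne c\in\mathcal C}\frac{\|c_{W^c}\|_2}{\|c\|_2},\qquad \cos\omega_W=\|Q_W\|.
$$

### 2.1 Conditions on all supports

Put $\delta_s=\max_{|W|\le s}\cos\omega_W$.

- **GARD [1, 2].** Recovery of $s$ outliers is guaranteed if $\delta_s^2<\min_{u_i\ne0}|u_i|/(2\|u\|_2)$. The right side is at most $1/(2\sqrt s)$, while $\delta_s^2\ge m/n$ for every design. The condition therefore forces $s<n^2/(4m^2)$. For $n=600$ and $m=100$ this means fewer than nine outliers, whereas [1] reports exact recovery up to about 14%.
- **Convex decoding [3, 4, 5].** Restricted isometry and principal angle conditions remove the dependence on the outlier values. For Gaussian designs with $n/m$ large, LAD corrects any adversarial fraction below about $0.239$. For a given matrix, the restricted isometry and null space conditions are NP-hard to evaluate [6].

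### 2.2 Random supports

- **Incoherent designs [7, 8, 9].** When $m$ is proportional to $n$, these analyses allow $O(n/\log n)$ errors with random signs. Random submatrices of proportional size are nevertheless known to be well conditioned [10, 11].
- **Small leverages [12, 13].** Sampling theorems for subspaces of $\ell_1$ give recovery when all Lewis weights are $O(1/\log m)$. This requires $n\gtrsim m\log m$. Rescaling the rows gives recovery for very general designs from polynomially many samples [14].
- **Spectral constraints [15].** Alternating minimization with a semidefinite constraint handles fixed designs when the corrupted rows carry less than half of the energy in every direction. This corresponds to $\omega_S>45^\circ$.
- **Universality.** Some structured matrices follow the Gaussian phase transition; see the experiments in [16] and the criterion in [17]. Where such a statement applies, its threshold is sharper than ours.
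- **Binary codes [18].** Good performance against random erasures implies good performance against random errors, but that implication provides no efficient decoder.

To our knowledge, no earlier result derives efficient correction of a constant fraction of errors from stability under random erasures alone.

## 3 Decoding with a typical-angle test

**Definition 1.** Let $0<p<1$, $0<\omega\le\pi/2$ and $0<\beta\le1/4$. The design $X$ is *$(p,\omega,\beta)$-stable* if a $p$-random set $W$ satisfies $\mathbb P(\omega_W<\omega)\le\beta$. We write

$$
\Lambda=\frac{1-p}{\sin\omega}\sqrt{\ln\frac{e}{p\sin\omega}}.
$$

The condition can be tested before any response is observed.

**Algorithm 1.**

- *Input:* $X$, $y$, $p$, $\omega$ and a number $k$ of trials.
- *Test:* Draw $k$ independent $p$-random sets. Accept $X$ if all their angles are at least $\omega$.
- *Solution:* Return the LAD estimate $\hat\theta\in\arg\min_\theta\|y-X\theta\|_1$.

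**Remark 1.** Each trial is one singular value computation. A design that is not $(p,\omega,\beta)$-stable is accepted with probability at most $(1-\beta)^k$. The solution step is a linear program and uses none of the parameters.

## 4 Theoretical results

We first show that stability is necessary for the oracle, and state its main geometric consequence. We then turn to exact recovery and to inlier noise.

### 4.1 General results

**Lemma 1.** Fix $S$. Suppose that an estimator, which may depend on $S$, satisfies $\|X(\hat\theta-\theta_0)\|_2\le K\|\eta\|_2$ for all data of the form (2). Then $\sin\omega_S\ge1/K$.

*Proof.* On $y=0$ the estimator must return $0$. For $c\in\mathcal C$, the same data arise from $X\theta_0=c$, $u=-c_S$ and $\eta=-c_{S^c}$. Hence $\|c\|_2\le K\|c_{S^c}\|_2$. ∎

Define

$$
\mathcal T=\{c\in\mathcal C:\|c\|_1\le1\},\qquad w=\mathbb E\max_{c\in\mathcal T}\langle g,c\rangle,\qquad \rho(S)=\max_{c\in\mathcal T}\|c_S\|_1 .
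$$

**Theorem 1.** If $X$ is $(p,\omega,\beta)$-stable, then $w\le C_1\Lambda$.

The proof is given in Appendix A.

**Remark 2.** By duality, Theorem 1 says that a Gaussian vector in $\mathbb R^m$ can typically be expanded in the rows of $Q$ with all coefficients $O(\Lambda)$. The least-squares expansion can have coefficients of order $\sqrt{\log n}$, and this accounts for the logarithm in the usual certificate arguments. Lyubarskii and Vershynin [19] obtain bounded expansions by truncation under a condition on *all* small sets. Theorem 1 uses only random sets.

### 4.2 Outliers without inlier noise

The following is our main result.

**Theorem 2.** Let $X$ be $(p,\omega,\beta)$-stable. With probability at least $1-\beta^3$,

$$
\rho(S)\le\rho_*:=\alpha+\frac{C_0\Lambda}{\sqrt{\ln(1/\alpha)}}. \tag{3}
$$

If $\rho_*<1/2$ and $\eta=0$, then on this event $\theta_0$ is the unique LAD estimate, simultaneously for all $\theta_0$ and all $u$ supported on $S$.

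The proof is given in Appendix B.

**Remark 3.** Two regimes follow directly.

1. Every stable design corrects a constant fraction of outliers. It suffices that $\alpha\le(p\sin\omega/e)^{C/\sin^2\omega}$.
2. Suppose a random fraction $r=1-p\le1/2$ of the rows usually retains a fraction $\gamma r$ of the energy in every direction. For fixed $\gamma$, we have $\Lambda\to0$ as $r\to0$, so the correctable fraction tends to $1/2$.

Condition (1) cannot be substantially weakened.

**Theorem 3.** Fix $p,\omega,\alpha$ with $\sin^2\omega\le(1-p)/4$ and

$$
1-2\alpha<x:=\frac1{30}\,\frac{1-p}{\sin\omega}\sqrt{\frac{\ln(e/p)}{\ln(1/\alpha)}}.
$$

For all large $m$ there is a $(p,\omega,1/m)$-stable design with $m$ columns that has the following property. With probability tending to one, an $\alpha$-random set supports an outlier vector on which LAD fails.

*Proof.* Put $r=1-p$ and

$$
\ell=\Big\lceil\frac{84\ln m}{r\ln(e/p)}\Big\rceil,\qquad h=\Big\lfloor\frac{\ln m}{2\ln(1/\alpha)}\Big\rfloor .
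$$

Give the columns disjoint supports. Each column has $\ell$ entries equal to $1$ and $h$ special entries equal to $x\ell/h$.

The probability that fewer than $r\ell/2$ of the $\ell$ entries survive a $p$-random deletion is at most

$$
\min\{e^{-r\ell/8},(4p)^{\ell/2}\}\le e^{-r\ell\ln(e/p)/42}\le m^{-2}.
$$

Here the first bound is used for $p>1/64$ and the second otherwise. Thus, with probability at least $1-1/m$, every column keeps at least a fraction $r/(2+2x^2\ell/h)$ of its energy. For large $m$, both $1$ and $x^2\ell/h$ are at most $r/(4\sin^2\omega)$. This proves stability.

For a given column, $S$ contains all special entries and at least $\lfloor\alpha\ell\rfloor$ of the others with probability at least $\alpha^h/2\ge1/(2\sqrt m)$. Hence some column $c$ has this property with probability tending to one. For that column,

$$
\frac{\|c_S\|_1}{\|c\|_1}\ge\frac{x+\alpha-1/\ell}{1+x}>\frac12
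$$

when $m$ is large. With $u=c_S$, the fit $X\theta_0+c$ has smaller $\ell_1$ loss than $X\theta_0$. ∎

**Remark 4.** The restriction on $\omega$ is mild, since Markov's inequality gives $\sin^2\omega\le\frac43(1-p)$ for every stable design. Apart from constants, Theorems 2 and 3 differ only by the factor $\sin\omega$ inside the logarithm. They match up to constants when $p\le\sin\omega$.

### 4.3 Outliers together with inlier noise

**Theorem 4.** If $\rho_*<1/2$, then on the event (3) every LAD estimate satisfies

$$
\|X(\hat\theta-\theta_0)\|_1\le\frac{2\|\eta_{S^c}\|_1}{1-2\rho_*}
$$

for all $\theta_0$, all $\eta$ and all $u$ supported on $S$.

*Proof.* This is the standard null space argument. Let $c=X(\hat\theta-\theta_0)$. Optimality and the triangle inequality give

$$
0\ge\|u+\eta-c\|_1-\|u+\eta\|_1\ge\|c_{S^c}\|_1-\|c_S\|_1-2\|\eta_{S^c}\|_1 .
$$

Finally, $\|c_{S^c}\|_1-\|c_S\|_1\ge(1-2\rho_*)\|c\|_1$. ∎

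## 5 Applications

### 5.1 Deterministic designs

We use the random paving theorem of Bourgain and Tzafriri [10], in the moment form proved by Tropp [11]. For every $a,\varepsilon>0$ there are $p>0$ and $n_0$ with the following property. If $n\ge n_0$ and $M$ is an $n\times n$ matrix with $\|M\|\le1$ and $|M_{ij}|\le(\ln n)^{-1-a}$, then its principal submatrix on a $p$-random set satisfies $\big(\mathbb E\|M_{W\times W}\|^{\ln n}\big)^{1/\ln n}\le\varepsilon$.

**Corollary 1.** For every $a>0$ and $0<\varepsilon<1$ there is $\alpha>0$ such that the following holds for large $n$. Suppose the hat matrix $H=QQ^T$ satisfies

$$
H_{ii}\le1-\varepsilon,\qquad |H_{ij}|\le(\ln n)^{-1-a}\quad(i\ne j).
$$

Then, with probability at least $1-n^{-3}$, LAD corrects every outlier vector supported on $S$.

*Proof.* The off-diagonal part $M$ of $H$ has norm at most one. Apply the paving theorem with $\varepsilon/(2e)$. By Markov's inequality, $\|M_{W\times W}\|\le\varepsilon/2$ except with probability $1/n$. In that case $\cos^2\omega_W=\|H_{W\times W}\|\le1-\varepsilon/2$. Now apply Theorem 2. ∎

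This covers all real equiangular tight frames with $m/n$ bounded away from one. It also covers the design obtained by stacking $I_m$ above an orthogonal Hadamard or cosine matrix $F$. For that design, LAD is basis pursuit in the dictionary $[F\ \ {-I_m}]$. Basis pursuit therefore separates a constant proportion of randomly placed spikes and cosines, for all coefficients at once. The guarantee in [7] is for $O(m/\log m)$ terms with random signs.

For the Walsh–Hadamard matrix with $m=4^j$, the indicator of a subgroup of size $\sqrt m$ shows that $\delta_{2\sqrt m}=1$. Also, $\omega_W\le45^\circ$ for every nonempty $W$. Neither worst-case conditions nor conditions above $45^\circ$ can give this conclusion.

### 5.2 Arbitrary covariate distributions

Let the rows $x_i^T$ be independent and identically distributed, and put $\hat\Sigma_k=\frac1k\sum_{i\le k}x_ix_i^T$. Given $X$, the rows are corrupted independently, with probabilities at most $\alpha$ that may depend on $X$.

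**Theorem 5.** Suppose that $\Sigma\succ0$, $\kappa\ge1$ and the positive integer $N$ satisfy

$$
\mathbb P\big(\kappa^{-1}\Sigma\preceq\hat\Sigma_k\preceq\kappa\Sigma\big)\ge0.99\qquad\text{for all }k\ge N.
$$

If $n\ge C\kappa^2\ln(e\kappa)\,N/(1-2\alpha)^2$, then with probability at least $0.9$, LAD corrects every outlier vector supported on $S$.

No further tail or small-ball assumption is made. The proof is in Appendix C.

### 5.3 Badly scaled rows

A design with high-leverage rows may become stable only after its rows are rescaled. The scaling does not have to be known.

**Theorem 6.** Suppose $DX$ is $(p,\omega,1/n)$-stable for some positive diagonal $D$, and let $\tau\ge C_0\Lambda/\sqrt{\ln(1/\alpha)}$. From $X$, $\alpha$ and $\tau$, a randomized convex quadratic program of polynomial size computes row weights with the following property. Weighted LAD corrects every outlier vector supported on $S$, except with probability $2(\tau+2/n)/(1-2\alpha)$.

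This is also proved in Appendix C.

## 6 Conclusions

For randomly placed outliers, the worst principal angle can be replaced by a typical one, and any fixed positive angle suffices. Whenever an estimator that knows the corrupted positions is stable at a constant corruption rate, LAD recovers the regression vector exactly at a smaller constant rate.

Our constants are large, so the results do not predict numerical thresholds. The error bound under inlier noise is in $\ell_1$, whereas the oracle's is Euclidean. We do not know whether GARD has a comparable guarantee, or whether some efficient decoder has one for designs with $n=O(m)$ that are merely in general position.

## Appendix A. Proof of Theorem 1

We need a covering lemma, a representation result and an averaging step. The covering lemma is a form of the selector theorem of Park and Pham [20]. Its proof follows their method of minimal fragments, with the truncation introduced by Bednorz, Martynek and Meller [21].

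**Lemma 2.** Let $\mathcal M$ be a finite family of nonnegative vectors on a finite index set, and let $0<\varepsilon<1$. Call a set $V$ *admissible* if $\sum_{i\notin V}\mu_i>\varepsilon\sum_i\mu_i$ for all $\mu\in\mathcal M$. Suppose a $p$-random set is admissible with probability at least $1/2$. Then there is a family $\mathcal G$ of nonempty sets such that the support of each $\mu\in\mathcal M$ contains a member of $\mathcal G$, and

$$
\sum_{G\in\mathcal G}\Gamma^{-|G|}\le1,\qquad\Gamma=\frac{4e}{p\varepsilon}.
$$

*Proof.* For admissible $V$ and $\mu\in\mathcal M$, put

$$
f_{\mu,V}(t)=\sum_{i\notin V}\min(\mu_i,t)-\varepsilon\sum_i\min(\mu_i,t),\qquad t\ge0.
$$

This function is continuous and piecewise linear. It vanishes at zero and is positive for large $t$. Let $t(\mu,V)$ be its largest zero, and let $J(\mu,V)=\{i:\mu_i>t(\mu,V)\}$. The right derivative at that zero is positive, so

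$$
|J(\mu,V)\setminus V|>\varepsilon|J(\mu,V)|. \tag{4}
$$

Call the nonempty set $J(\mu,V)\setminus V$ a *fragment*. Let $\mathcal G(V)$ consist of the inclusion-minimal fragments as $\mu$ ranges over $\mathcal M$. The support of every $\mu$ contains one of them.

Fix $k\ge1$ and a set $Z$. We count the pairs $(V,G)$ with $V$ admissible, $G\in\mathcal G(V)$, $|G|=k$ and $V\cup G=Z$. If there are any, fix one such pair $(V_0,G_0)$, arising from $\mu$. Write $t_0=t(\mu,V_0)$ and $J_0=J(\mu,V_0)$, and note that $J_0\subseteq Z$.

Let $(V,G)$ be any such pair. Then $V^c=Z^c\cup G$ and $V_0^c=Z^c\cup G_0$. On $G_0$, the quantity $\min(\mu_i,t_0)$ takes its largest possible value $t_0$. Since $|G|=|G_0|$, we get

$$
f_{\mu,V}(t_0)\le f_{\mu,V_0}(t_0)=0.
$$

Thus $t(\mu,V)\ge t_0$, and so $J(\mu,V)\subseteq J_0$. The fragment $J(\mu,V)\setminus V$ is then contained in $Z\setminus V=G$. By minimality it equals $G$, and hence $G\subseteq J_0$.

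By (4), $|J_0|<k/\varepsilon$. Since $G$ determines $V=Z\setminus G$, there are at most $\binom{|J_0|}{k}\le(e/\varepsilon)^k$ pairs.

Under the $p$-random law, the probability of $V$ is at most $p^{-k}$ times that of $Z$. Summing over $Z$ and $k$ gives

$$
\mathbb E\Big[\mathbf 1_{V\text{ admissible}}\sum_{G\in\mathcal G(V)}\Gamma^{-|G|}\Big]\le\sum_{k\ge1}4^{-k}=\frac13 .
$$

Some admissible $V$ therefore gives the required family. ∎

The next proposition is the central step.

**Proposition 1.** Let $A$ have $m$ columns and rows indexed by $U$, with $\|A\|\le b$, and let $\sigma>0$. Suppose that, with probability at least $1/2$, a $p$-random set $V\subseteq U$ satisfies

$$
\|A_{U\setminus V}v\|_2\ge\sigma\|v\|_2\quad\text{for all }v\in\mathbb R^m. \tag{5}
$$

Then, with probability at least $3/4$, the equation $A^T\lambda=g$ has a solution with

$$
\|\lambda\|_\infty\le t_*:=\frac{34}{\sigma}\sqrt{\ln\frac{8eb^2}{p\sigma^2}}.
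$$

*Proof.* **Step 1: covering the dangerous sets.** Call $B\subseteq U$ *dangerous* if some unit vector $v$ has $\|A_{U\setminus B}v\|_2^2<\sigma^2/2$. For each dangerous $B$, choose such a $v$ and set $\mu_i=(Av)_i^2\mathbf 1_{i\in B}$.

Then $\sum_i\mu_i\le b^2$, while (5) implies $\sum_{i\notin V}\mu_i>\sigma^2/2$. Lemma 2 applies with $\varepsilon=\sigma^2/(2b^2)$ and $\Gamma=8eb^2/(p\sigma^2)\ge8e$. Every dangerous set contains a member of the resulting family $\mathcal G$. The family is nonempty because $U$ is dangerous.

Define the seminorm

$$
\|\lambda\|_{\mathcal G}=\max_{G\in\mathcal G}\frac1{|G|}\sum_{i\in G}|\lambda_i|,
$$

and note that $\|\lambda\|_{\mathcal G}\le\|\lambda\|_2$.

**Step 2: a Lipschitz representation.** Let $\psi$ clip each coordinate to $[-1,1]$. Put

$$
\Psi(v)=A^T\psi(Av),\qquad\Omega=\{v:\|\psi(Av)\|_{\mathcal G}\le1/3\},\qquad L=\sqrt2/\sigma .
$$

Take $v,v'\in\Omega$, and write $\lambda=\psi(Av)$ and $\lambda'=\psi(Av')$. Let $B$ be the set where $|\lambda_i|=1$ or $|\lambda_i'|=1$. If $B$ contained a member of $\mathcal G$, we would have $\|\lambda\|_{\mathcal G}+\|\lambda'\|_{\mathcal G}\ge1$. So $B$ is not dangerous. Outside $B$ we have $\lambda-\lambda'=A(v-v')$, and therefore

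$$
\|v-v'\|_2\le L\|\lambda-\lambda'\|_2. \tag{6}
$$

Clipping is nondecreasing and 1-Lipschitz, so

$$
\|\lambda-\lambda'\|_2^2\le\langle\lambda-\lambda',A(v-v')\rangle=\langle\Psi(v)-\Psi(v'),v-v'\rangle .
$$

Combining this with (6) yields

$$
\|\lambda-\lambda'\|_2\le L\|\Psi(v)-\Psi(v')\|_2. \tag{7}
$$

The set $\Omega$ is closed and symmetric, and it is bounded by (6) with $v'=0$. By (6) and (7), $\Psi$ is injective on $\Omega$. On the compact set $K=\Psi(\Omega)$, we may therefore define $\lambda(z)=\psi(Av)$, where $v\in\Omega$ and $\Psi(v)=z$. This map is odd and $L$-Lipschitz, and it satisfies

$$
A^T\lambda(z)=z,\qquad\|\lambda(z)\|_\infty\le1 .
$$

It remains to show that $K$ is large.

**Step 3: two extensions.** By Kirszbraun's theorem, $\lambda$ has an $L$-Lipschitz extension to $\mathbb R^m$. Its odd part $\Phi$ is again an $L$-Lipschitz extension.

Put $s_0=1/(24L\sqrt{\ln\Gamma})$ and let $0<s\le s_0$. For each $G\in\mathcal G$ and each choice of signs, $\sum_{i\in G}\pm\Phi_i(sg)$ has mean zero and is $sL\sqrt{|G|}$-Lipschitz in $g$. Concentration and a union bound give

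$$
\mathbb P\Big(\|\Phi(sg)\|_{\mathcal G}\ge\frac1{12}\Big)\le\sum_{G\in\mathcal G}2^{|G|}e^{-|G|/(288s^2L^2)}\le\sum_{G\in\mathcal G}\Big(\frac2{\Gamma^2}\Big)^{|G|}\le\frac14 . \tag{8}
$$

Next define $h(z)=\|\lambda(z)\|_{\mathcal G}$ on $K$, and $h(z)=1/3$ outside $K$. The map $\Psi$ is continuous and injective on the open set $\{v:\|\psi(Av)\|_{\mathcal G}<1/3\}$. By invariance of domain, the image of this set is open. Hence $h=1/3$ on the boundary of $K$. Any segment from $K$ to its complement meets that boundary, so $h$ is $L$-Lipschitz on all of $\mathbb R^m$. In particular,

$$
\operatorname{Var}h(sg)\le s^2L^2\le1/576\qquad(0\le s\le s_0). \tag{9}
$$

**Step 4: continuity in the scale.** The function $\phi(s)=\mathbb Eh(sg)$ is continuous, and $\phi(0)=0$. Suppose that $\phi(s)=1/6$ for some $s\le s_0$. By (9) and Chebyshev's inequality, $1/12<h(sg)<1/4$ with probability at least $3/4$. On that event $sg\in K$, so $\|\Phi(sg)\|_{\mathcal G}=h(sg)>1/12$. This contradicts (8).

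Consequently $\phi(s_0)<1/6$. Using (9) again,

$$
\mathbb P(s_0g\notin K)\le\mathbb P\big(h(s_0g)-\phi(s_0)\ge1/6\big)\le1/16 .
$$

When $s_0g\in K$, the vector $\lambda(s_0g)/s_0$ solves $A^T\lambda=g$, and its entries are at most $1/s_0\le t_*$ in absolute value. ∎

**Lemma 3.** Let $U\subseteq[n]$ be random, with $\mathbb P(i\in U)\le r$ for every $i$. Suppose that, with probability at least $1/2$, the matrix $A=Q_U$ satisfies the hypotheses of Proposition 1 with fixed parameters $b,p,\sigma$. Then $w\le64rt_*$.

*Proof.* Call a pair $(U,g)$ successful if $Q^T\lambda=g$ has a solution supported on $U$ with $\|\lambda\|_\infty\le t_*$. Success has probability at least $3/8$. So, with probability at least $1/6$ over $g$, its conditional probability is at least $1/4$.

For such a $g$, average the solutions over $U$, conditionally on success. The average solves $Q^T\lambda=g$, and each of its entries is at most $a:=4rt_*$ in absolute value. It follows that

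$$
f(g):=\max_{v\ne0}\frac{\langle g,v\rangle}{\|Qv\|_1}\le a
$$

with probability at least $1/6$.

We have $\mathbb Ef(g)=w$, and $f$ is Lipschitz with constant $R:=\max_{c\in\mathcal T}\|c\|_2$. Moreover, $f(g)\ge R|\langle g,v_0\rangle|$ for some unit vector $v_0$. Hence $1/6\le a/R$, that is, $R\le6a$. Finally, $(w-a)_+^2/6\le\operatorname{Var}f(g)\le R^2$, which gives $w\le16a$. ∎

**Proof of Theorem 1.** Put $r=\min\{1,2(1-p)\}$ and $p'=\min\{p,1/2\}$. Let $U$ be $r$-random, and let $V$ be a $p'$-random subset of $U$. Since $r(1-p')=1-p$, the set $U\setminus V$ is distributed as the complement of a $p$-random set.

By Markov's inequality, with probability at least $1-2\beta\ge1/2$, the matrix $Q_U$ satisfies the hypotheses of Proposition 1 with $b=1$, deletion probability $p'$ and $\sigma=\sin\omega$. Since $p'\ge p/2$, Lemma 3 gives $w\le C_1\Lambda$. ∎

## Appendix B. Proof of Theorem 2

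We first bound the radius $R=\max_{c\in\mathcal T}\|c\|_2$.

**Lemma 4.** If $X$ is $(p,\omega,\beta)$-stable, then $R^2\le4\Lambda^2/\ln(1/\beta)$.

*Proof.* Let $k\ge0$ be the largest integer with $p^k>2\beta$, and let $c\in\mathcal C$ be a unit vector. The energy of $c$ outside its $k$ largest entries is at most $\|c\|_1^2/(k+1)$.

A $p$-random set $W$ contains those largest entries with probability at least $p^k$. Independently, with probability at least $1/2$, the energy of the remaining entries outside $W$ is at most twice its mean. The intersection of these events has probability greater than $\beta$, so it meets the event $\omega_W\ge\omega$. Hence

$$
\sin^2\omega\le\frac{2(1-p)\|c\|_1^2}{k+1}.
$$

Since $p^{k+1}\le2\beta\le\sqrt\beta$, we have $k+1\ge\ln(1/\beta)/(2\ln(1/p))$. The inequality $\ln(1/p)\le(1-p)\ln(e/p)$ completes the proof. ∎

**Proof of Theorem 2.** We use symmetrization and contraction, as in [12]. Since $\rho$ is increasing in $S$, we may assume that the indicators $\xi_i$ of $S$ have mean exactly $\alpha$. Let $\xi'$ be an independent copy of $\xi$, put $\zeta=\xi-\xi'$, and define

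$$
Y=\max_{c\in\mathcal T}\sum_i(\xi_i-\alpha)|c_i|,\qquad Y'=\max_{c\in\mathcal T}\langle\zeta,c\rangle .
$$

Then $Y\ge0$ and $\rho(S)\le\alpha+Y$.

Let $\varphi$ be convex and nondecreasing. The contraction inequality [22, proof of Theorem 4.12] states that, for independent uniform signs $\epsilon_i$ and any bounded set $T\subset\mathbb R^n$,

$$
\mathbb E\varphi\Big(\sup_{t\in T}\sum_i\epsilon_i|t_i|\Big)\le\mathbb E\varphi\Big(\sup_{t\in T}\sum_i\epsilon_it_i\Big).
$$

Apply Jensen's inequality to replace $\alpha$ by $\xi_i'$, and then apply contraction conditionally on $(|\zeta_i|)_i$. This gives $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$.

Choose $z$ with $\mathbb P(|g_1|>z)=2\alpha(1-\alpha)$, and realize $\zeta_i$ as $\operatorname{sign}(g_i)\mathbf 1_{|g_i|>z}$. Then $\mathbb E[g\mid\zeta]=\nu\zeta$, where

$$
\nu=\mathbb E\big[|g_1|\,\big|\,|g_1|>z\big]\ge z\ge c_0\sqrt{\ln(1/\alpha)}.
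$$

The last inequality holds because $z\ge0.67$, and $z^2\sim2\ln(1/\alpha)$ as $\alpha\to0$. A second use of Jensen's inequality gives

$$
\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')\le\mathbb E\varphi\Big(\nu^{-1}\max_{c\in\mathcal T}\langle g,c\rangle\Big). \tag{10}
$$

The Gaussian maximum has mean $w$ and is $R$-Lipschitz. Taking $\varphi$ exponential and using Lemma 4, we obtain

$$
\mathbb P\Big(Z>\frac{w+5\Lambda}{\nu}\Big)\le e^{-25\Lambda^2/(2R^2)}\le\beta^3\qquad\text{for }Z=Y\text{ and }Z=Y'. \tag{11}
$$

Theorem 1 now gives (3), with $C_0=(C_1+5)/c_0$. Exact recovery follows from Theorem 4 with $\eta=0$, whose proof uses only (3). ∎

## Appendix C. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Form $J=\lfloor n/k\rfloor$ disjoint blocks of $k=100N$ rows. Call a block *good* if it has the following two properties:

- its Gram matrix is at most $\kappa k\Sigma$;
- after a $1/2$-random deletion, its Gram matrix is at least $k\Sigma/(4\kappa)$ with conditional probability at least $1/2$.

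The deletion leaves at least $k/4$ rows except with probability $e^{-k/8}<0.01$. The lower bound therefore fails with total probability at most $0.02$. By Markov's inequality, a block is good with probability at least $0.95$. For $C$ large, with probability at least $0.98$, half of the blocks are good and $\kappa^{-1}n\Sigma\preceq X^TX\preceq\kappa n\Sigma$.

Fix such an $X$, and let $U$ be a uniformly chosen block. Lemma 3 applies with

$$
r=1/J,\qquad p=1/2,\qquad b^2=\kappa^2k/n,\qquad\sigma^2=k/(4\kappa^2n).
$$

It gives $w=O\big(\kappa\sqrt{\ln(e\kappa)N/n}\big)$. Inequality (10), which does not use stability, gives $\mathbb EY\le w/\nu\le2w$. For $C$ large, Markov's inequality shows that $\rho(S)\ge1/2$ with probability at most $0.08$. When $\rho(S)<1/2$, the argument of Theorem 4 gives exact recovery. ∎

**Proof of Theorem 6.** For positive weights $d$, let $Y'_d(\zeta)$ be the quantity $Y'$ for the design $\operatorname{diag}(d)X$. By linear programming duality, $Y'_d(\zeta)\le\tau$ exactly when some $\lambda$ satisfies

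$$
X^T\lambda=X^T\operatorname{diag}(d)\zeta,\qquad|\lambda_i|\le\tau d_i\quad(i\in[n]). \tag{12}
$$

These constraints are linear in $(d,\lambda)$. Draw $n^2-1$ independent copies of $\zeta$. Minimize $\|d\|_2^2$ subject to $d_i\ge1$ and to (12) for each copy, with a separate $\lambda$ for each. If the program is infeasible, use unit weights.

We analyze this by the leave-one-out argument for sampled convex programs [23]. Draw one more copy of $\zeta$. By (11), a multiple of the diagonal of $D$ satisfies all $n^2$ sampled constraints, except with probability $n^2\cdot n^{-3}=1/n$.

When the enlarged program is feasible, let $d^*$ be its unique optimal weight vector. Apply Helly's theorem in $\mathbb R^n$ to the $n^2$ constraint sets together with $\{d:d_i\ge1,\ \|d\|_2<\|d^*\|_2\}$. It shows that at most $n$ of the sampled constraints already determine $d^*$. By symmetry, removing the last constraint changes the optimum with probability at most $1/n$.

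Thus the computed weights satisfy $Y'_d(\zeta)\le\tau$ for a fresh $\zeta$, except with probability $2/n$. Since $Y'_d\le1$ always, $\mathbb EY'_d\le\tau+2/n$. The first inequality in (10), applied conditionally on $d$, and Markov's inequality show that the weighted design has $\rho(S)\ge1/2$ with probability at most $(\tau+2/n)/(1/2-\alpha)$. ∎
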